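# Bayesian Active Search without Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

In *active search* we query labels sequentially to uncover the members of a valuable class. The Bayesian optimal policy is intractable, and the usual substitute, querying the most probable target, can be arbitrarily worse. We show that its deficit is governed by the number of targets that the optimal policy *misses*. Our only assumption is one that Garnett et al. (2012) introduced for pruning: observing a nontarget never makes another point more probable.

Suppose some policy makes $t$ queries among $n$ points and misses $b$ targets on average. We prove three results. First, with any fixed confidence, the greedy policy finds every target that this policy finds, using $O(t(b+\log^2 n))$ queries in expectation. The linear dependence on $b$ is necessary. Second, mixing in a one-step information rule replaces $b$ by $\sqrt b\log n$ in this bound, while missing at most $(1+\varepsilon)b$ targets on average for any fixed $\varepsilon$. Third, the greedy policy's expected time to find all targets is within a factor $O(\log^2 n)$ of optimal. Positive association alone allows a polynomial gap.

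## 1. Introduction

In legal discovery, systematic review and fraud detection, an expert examines items one at a time and hopes to leave few of the relevant ones unfound. The standard procedure is to show the expert the item currently most likely to be relevant, update the model, and repeat.

This is the one-step, or greedy, policy in the Bayesian treatment of active search by Garnett et al. (2012). The theory that began with that paper is discouraging. They proved that a longer horizon can beat a shorter one by any factor, and later work ruled out good approximations by any efficient policy under general priors (Jiang et al., 2017; 2019).

Garnett et al. also singled out a class of models, namely those in which a nontarget observation cannot raise the probability of any other point. We call these models *monotone*. They used the condition to prune an exponential search tree. Their examples against myopia satisfy it too, so it might seem to say nothing about the quality of myopic decisions.

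We show that it says a great deal. Let the pool have $n$ points, and let an arbitrary policy, such as the Bayesian optimal one, make $t$ queries and miss $b$ targets in expectation. Our central inequality concerns *surprises*, targets found at a moment when no unlabeled point has probability above $\theta$. Under a monotone prior, every policy satisfies

$$\mathbb E[\text{number of surprises}]\le 8\,\theta\, t\log(en)+2b .$$

In other words, if one policy must find many targets by luck, no other policy can find nearly all targets cheaply by planning. This has three consequences.

1. The one-step policy finds every target that the competitor finds, with probability $1-\varepsilon$, at expected cost $O\big(t(\log n\log(t/\varepsilon)+b/\varepsilon)\big)$. A cost of order $bt$ can be necessary.
2. A policy that also makes one-step information queries misses at most $(1+\varepsilon)b$ targets in expectation, at expected cost $O\big(t(\varepsilon^{-2}\log^2n+\varepsilon^{-1}\sqrt b\log n)\big)$.
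3. The one-step policy is an $O(\log^2n)$-approximation for the expected time to find the last target.

The bounds do not depend on the entropy of the prior, the strength of its correlations or the degree of any underlying graph.

Sections 2 and 3 give definitions and prior work. Section 4 proves the surprise inequality, and Sections 5, 6 and 7 derive the three consequences in turn.

## 2. Problem Definition

Let $\mathcal X$ be a set of $n\ge2$ points with labels $y\in\{0,1\}^{\mathcal X}$ drawn from a known prior $\mu$. The *targets* are $\mathcal R\triangleq\{i:y_i=1\}$. A *state* $\mathcal D$ is a set of label observations having positive probability. We write

$$p_i(\mathcal D)\triangleq\Pr(y_i=1\mid\mathcal D),\qquad p^*(\mathcal D)\triangleq\max_{i\text{ unlabeled}}p_i(\mathcal D),$$

with $p^*=0$ if every point is labeled. Logarithms are natural unless marked otherwise, and $O(\cdot)$ hides only universal constants.

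A *policy* chooses each query as a function of the earlier observations. The *one-step policy* queries a point attaining $p^*$, breaking ties arbitrarily. A *search* is a policy with a stopping rule. If a search queries the random set $Q$, its *cost* is $\mathbb E|Q|$ and its *loss* is $\mathbb E|\mathcal R\setminus Q|$. The expected utility of Garnett et al. is $\mathbb E|\mathcal R|$ minus the loss, so their optimal policy minimizes the loss subject to $|Q|\le t$. When comparing two policies we run both from scratch on the same $y$.

**Definition.** The prior is *monotone* if

$$p_i\big(\mathcal D\cup\{(j,0)\}\big)\le p_i(\mathcal D)\tag{1}$$

for every state $\mathcal D$ and all unlabeled $i,j$ for which the left side is defined.

This is equivalent to the *lattice condition*, also called multivariate total positivity (Lemma 1):

$$\mu(y\vee y')\,\mu(y\wedge y')\ge\mu(y)\,\mu(y')\quad\text{for all }y,y'.\tag{2}$$

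Condition (2) is preserved by products and marginalization (Karlin & Rinott, 1980). It therefore holds for:

- independent *clumps*, groups of points that share a label;
- independent groups, each having an unknown target rate;
- ferromagnetic Ising models with arbitrary fields and hidden nodes;
- probit or logistic labels on a Gaussian field whose precision matrix is a regularized graph Laplacian.

We require the probabilities to come from a joint distribution. The $k$-nearest-neighbor rule in the experiments of Garnett et al. generally does not, and is not covered.

## 3. Related Work

Jiang et al. (2017) showed that, given only access to posterior marginals, no polynomial-time policy approximates budgeted active search within a constant factor. Jiang et al. (2019) gave an $\Omega(n^{0.16})$ lower bound on the ratio for the cost of finding a prescribed number of targets. Both results concern unrestricted priors.

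In information retrieval, the one-step policy is known as continuous active learning and has strong empirical support at high recall (Cormack & Grossman, 2014). Jiang & Rostamizadeh (2021) call the task of finding all targets *active covering*, and give nonparametric rates for points sampled in Euclidean space.

For correlated priors, the greedy policy is a 4-approximation for the time to the *first* target (Feige et al., 2004). Ghuge et al. (2026) study other certification problems with correlations. For the *last* target, the algorithm of Navidi et al. (2020) gives a ratio of $O(\log n+\log m)$, where $m$ is the number of possible labelings. This is linear in $n$ for priors with full support. Adaptive submodularity (Golovin & Krause, 2011) does not apply to the number of targets found, because finding one target can raise the value of querying another.

Our main tool extends the decision-tree inequality of O'Donnell et al. (2005), in the form proved for monotone measures by Duminil-Copin et al. (2019). We use their hybrid argument. The added step is to run the policy under one measure while evaluating covariances under a smaller one. Blanc et al. (2020; 2021) used the original inequality to analyze greedy query rules under the uniform distribution, and the progress estimate in Section 6 follows their approach. The use of weights that only increase is borrowed from online covering (Alon et al., 2009).

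## 4. Bounding the Number of Surprises

We first show what monotonicity must rule out.

**Example 1.** Let $N$ be a power of four. Take $N$ *cells*, each a target with probability $N^{-1/2}$, and $\lceil2\sqrt N\log N\rceil$ *keys*, each a target with probability $N^{-1/2}/2$, all independent. Place the cells at the leaves of a complete binary tree. For every key and tree node, add a *gate*, which is a target exactly when the key and some cell below the node are both targets. Then $n=\Theta(N^{3/2}\log N)$.

A planner first queries the keys. For each key that is a target, it descends the tree through that key's target gates, which also locates the target cells. With probability at most $1/N$ no key is a target, and it queries all cells. This search has loss zero and cost $O(\sqrt N\log^2N)$.

The one-step policy queries all $N$ cells first, since observing cells never lifts a key or gate above probability $N^{-1/2}/2$. It is slower by a factor $n^{1/3-o(1)}$. All labels here are increasing functions of independent bits, so they are positively associated (Harris, 1960). Association is therefore not enough.

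Monotone priors admit no such shortcut.

**Theorem 1.** *Let $\mu$ be monotone, let $\pi$ be a search of cost at most $t$, where $t\ge1$, and let $0<\theta\le1/2$. Run any other policy and mark some of its steps. Each mark is decided before the label is seen, and only in a state with $p^*\le\theta$. Let $K$ be the number of targets found at marked steps, and $K'$ the number of these that $\pi$ misses. Then*

$$\mathbb EK\le8\,\theta\,t\log(en)+2\,\mathbb EK' .$$

The proof compares the posterior with a pessimistic version that discounts targets wherever $\pi$ is likely to look. The pessimist considers nearly every target that $\pi$ would find to be much less probable, so each such surprise is evidence against the pessimist. The discounts, however, fall on about $t\log n$ points of probability at most $\theta$, which limits the total evidence.

### 4.1. Monotone priors

For $w\in[0,\infty)^{\mathcal X}$, define the *tilt* $\mu_w(y)\propto\mu(y)e^{-\langle w,y\rangle}$. The next lemma is standard for priors with full support (Grimmett, 2006). We include a proof because clumps do not have full support.

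**Lemma 1.** *Conditions (1) and (2) are equivalent, and are preserved by conditioning on a state and by tilting. Under them, increasing functions have nonnegative covariance. Moreover, each of the following can only lower the conditional expectation of an increasing function: adding a nontarget observation, deleting a target observation, and increasing $w$.*

*Proof.* Condition (2) is clearly preserved by conditioning and tilting. The FKG inequality states that under (2), functions that are increasing on the support have nonnegative covariance (Fortuin et al., 1971). This gives the last assertion, and hence (1).

Conversely, assume (1). Iterating it shows that, in any state, an event $\{y_B\equiv0\}$ has nonpositive covariance with each label. So adding a nontarget or deleting a target can only raise its probability. Condition (1) says that pairs of labels have nonnegative covariance in every state, which is symmetric in the two classes. The same operations can therefore only lower the probability of $\{y_B\equiv1\}$.

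Take incomparable $y,y'$ in the support and condition on the labels where they agree. Let $A\triangleq\{i:y_i>y_i'\}$ and $B\triangleq\{i:y_i<y'_i\}$. Let $m_{ab}$ be the conditional probability that all labels on $A$ equal $a$ and all labels on $B$ equal $b$, and let $m_a$ be that of the first requirement alone. The operations above turn all ones on $A$ into all zeros, so

$$m_{00}/m_0\ge m_{10}/m_1,\qquad m_{11}/m_1\ge m_{01}/m_0 .$$

Multiplying gives (2). $\square$

### 4.2. An upper bound on tilted probabilities

For a search $\pi$ with query set $Q$, put

$$\delta_i\triangleq\Pr(i\in Q),\qquad b_j\triangleq\Pr(y_j=1,\ j\notin Q).$$

These are computed under $\mu$. The search may behave quite differently under a tilt, but the original $\delta_i$ and $b_j$ still control every tilt.

**Lemma 2.** *Let $\mu$ be monotone, $\nu\triangleq\mu_w$, and $\nu_j\triangleq\nu(y_j=1)$. For every $j$,*

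$$(\nu_j-b_j)(1-\nu_j)\le\sum_i\delta_i\operatorname{cov}_\nu(y_i,y_j).\tag{3}$$

*Proof.* Given an ordering $e$ of $\mathcal X$ and $u\in[0,1]^n$, generate a labeling $F^\nu_e(u)$ sequentially. The point $e_r$ is a target if $u_r$ is less than its conditional probability under $\nu$ given the earlier labels. Define $F^\mu_e$ likewise.

Let $U_1,V_1,\dots,U_n,V_n$ be independent and uniform on $[0,1]$, and let $\mathcal F_r$ be generated by the first $r$ pairs. Run $\pi$, generating its labels from $\mu$ in this way using $U$. It stops after $\tau$ queries. Append the remaining points in a fixed order to obtain an ordering $e$, so that $Q=\{e_1,\dots,e_\tau\}$. Both $e_r$ and the event $\{r\le\tau\}$ are determined by $U_1,\dots,U_{r-1}$.

For $0\le s\le n$, let $u^s$ have entry $U_r$ when $s<r\le\tau$ and entry $V_r$ otherwise. Set

$$Y^s\triangleq F^\nu_e(u^s),\qquad y\triangleq F_e^\mu(u^0).$$

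The entry $u_r^s$ is uniform and independent of $\mathcal F_{r-1}$. Hence, given $\mathcal F_r$, the labeling $Y^s$ has the law $\nu$ conditioned on its labels at $e_1,\dots,e_r$. In particular $Y^0\sim\nu$. Similarly $y\sim\mu$, and $Q$ is the query set of $\pi$ on $y$. Also $Y^n=F_e^\nu(V)$ has law $\nu$ conditionally on $U$.

By Lemma 1 and induction along $e$, we have $Y^0\le y$. The event $\{j\in Q,\ Y^0_j=1\}$ thus has probability at least $\nu_j-b_j$. It depends only on $U$, so it is independent of $Y^n$. Since $Y_j^0$ and $Y_j^n$ have the same mean,

$$\Pr(Y^0_j\ne Y^n_j)=2\Pr(Y^0_j=1,\,Y^n_j=0)\ge2(\nu_j-b_j)(1-\nu_j).\tag{4}$$

Next compare $Y^{s-1}$ with $Y^s$. They coincide if $s>\tau$. Otherwise fix $U_1,\dots,U_{s-1}$ and write $i=e_s$ and $A=\{e_1,\dots,e_{s-1}\}$. The two labelings share their labels $\xi$ on $A$. These are generated from $V$, so $\xi$ has the law of $y_A$ under $\nu$.

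Given $\mathcal F_{s-1}$, the two labels at $i$ are independent with mean $\nu(y_i=1\mid\xi)$. If they agree, then $Y^{s-1}=Y^s$. If they disagree, Lemma 1 shows that one labeling dominates the other. In that case, given $\mathcal F_s$, they differ at $j$ with probability

$$\nu(y_j=1\mid\xi,y_i=1)-\nu(y_j=1\mid\xi,y_i=0).$$

Therefore $\Pr(Y_j^{s-1}\ne Y_j^s\mid\mathcal F_{s-1})=2\operatorname{cov}_\nu(y_i,y_j\mid\xi)$.

The conditional means of $y_i$ and $y_j$ are increasing in $\xi$, so their covariance is nonnegative. By the law of total covariance, the average of $\operatorname{cov}_\nu(y_i,y_j\mid\xi)$ over $\xi$ is at most $\operatorname{cov}_\nu(y_i,y_j)$. Summing over $s$ gives

$$\Pr(Y^0_j\ne Y^n_j)\le2\sum_i\delta_i\operatorname{cov}_\nu(y_i,y_j),$$

which together with (4) proves (3). $\square$

**Lemma 3.** *If $\mu$ is monotone, $p_j\triangleq\mu(y_j=1)\le1/2$ and $w\ge4\delta$ coordinatewise, then*

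$$\mu_w(y_j=1)\le b_j+e^{-2}p_j .$$

*Proof.* Let $g(\lambda)\triangleq\mu_{\lambda\delta}(y_j=1)$. By Lemma 1, $g$ is nonincreasing, so $g\le1/2$. Its derivative is minus the right side of (3) for $\nu=\mu_{\lambda\delta}$. Thus $g'\le-(g-b_j)/2$ whenever $g>b_j$, and so $g(4)\le b_j+e^{-2}p_j$. Increasing the weights from $4\delta$ to $w$ can only lower the probability. $\square$

### 4.3. Proof of Theorem 1

Let the second policy continue, without further marks, until every point is labeled. Let $\mathcal D_s$ be its state after $s$ queries, $j_s$ its next query, and $p_s\triangleq p_{j_s}(\mathcal D_s)$. Write $\delta_i(\mathcal D)$ and $b_j(\mathcal D)$ for the quantities of Section 4.2 under the posterior given $\mathcal D$.

Start with $w=0$. Just before each marked step, update every unlabeled $i$ by

$$w_i\leftarrow\max\{w_i,\ 4\delta_i(\mathcal D_s)\}.$$

Let $\tilde p_s$ be the probability that $j_s$ is a target under the posterior tilted by the current $w$. Weights on labeled points do not affect this tilt. Lemma 3, applied to the posterior, gives $\tilde p_s\le b_{j_s}(\mathcal D_s)+e^{-2}p_s$ at every marked step. Hence

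$$\mathbb E\sum_{\text{marked}}p_s=\mathbb EK,\qquad \mathbb E\sum_{\text{marked}}\tilde p_s\le\mathbb EK'+e^{-2}\,\mathbb EK.\tag{5}$$

Consider the potential

$$\Psi\triangleq-\log\mathbb E\big[e^{-\langle w,y\rangle}\mid\mathcal D\big],$$

evaluated at the current weights and state. It starts at zero and ends at $\langle\bar w,y\rangle$, where $\bar w$ is the final weight vector. Raising a weight cannot decrease it. By Bayes' rule, a query changes it by $\log(p_s/\tilde p_s)$ if a target is found, and by $\log\big((1-p_s)/(1-\tilde p_s)\big)$ otherwise. The expected change is the binary relative entropy $d(p_s\|\tilde p_s)\ge0$. It follows that

$$\mathbb E\sum_{\text{marked}}d(p_s\|\tilde p_s)\le\mathbb E\langle\bar w,y\rangle\le\theta\,\mathbb E\sum_i\bar w_i .\tag{6}$$

The last inequality holds because each increment of $w_i$ is chosen in a state where $y_i$ has conditional mean at most $\theta$.

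The process $\delta_i(\mathcal D_s)$ is a martingale in $[0,1]$ with mean $\delta_i$. Doob's maximal inequality gives

$$\mathbb E\max_s\delta_i(\mathcal D_s)\le\int_0^1\min\{1,\delta_i/x\}\,dx=\delta_i\log(e/\delta_i).$$

The function $x\log(e/x)$ is concave and increasing on $[0,1]$. We have $\sum_i\delta_i\le t$, and we may assume $1\le t\le n$. So

$$\mathbb E\sum_i\bar w_i\le4t\log(en/t)\le4t\log(en).\tag{7}$$

Finally, the variational formula for relative entropy gives

$$d(p\|\tilde p)\ge p\log2-\log(1+\tilde p)\ge p\log2-\tilde p .$$

Combining this with (5), (6) and (7),

$$(\log2-e^{-2})\,\mathbb EK\le4\theta t\log(en)+\mathbb EK'.$$

Since $\log2-e^{-2}>1/2$, the theorem follows. $\square$

## 5. Limits on the Gain from Looking Ahead

We start with a lower bound, using the clump construction of Garnett et al.

**Example 2.** Let $b\ge1$ be an integer and let $k\ge12b$ be a multiple of four. Take $k$ clumps of $4b$ points, each clump consisting of targets with probability $1/k$. Add $bk/4$ isolated points of probability $2/k$. All clumps and isolated points are independent.

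A planner queries one point per clump and then completes up to three target clumps, using at most $t\triangleq2k$ queries. If $Z$ clumps are targets, then $\mathbb E(Z-3)_+\le\mathbb E\binom Z4\le1/24$. The planner's loss is thus at most $b/2+b/6\le b$.

The one-step policy spends its first $bt/8$ queries on the isolated points. Under any stopping rule of cost at most $bt/80$, it stops before touching a clump with probability at least $0.9$, independently of the clumps. Its loss then exceeds $3b$. With probability at least $0.9(1-1/e)>1/2$, it misses a target that the planner finds.

The one-step policy can therefore need order $bt$ queries. Up to an additive polylogarithmic term in the ratio, this is the worst case.

**Theorem 2.** *Let $\mu$ be monotone, and let $\pi$ be any search with cost at most $t$, where $t\ge1$, and loss at most $b$. For $0<\varepsilon\le1/2$, run the one-step policy until $p^*\le\varepsilon/t$. With probability at least $1-\varepsilon$, it finds every target that $\pi$ finds. Its cost is at most*

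$$t\Big(2+16\log(en)\log_2\frac t\varepsilon+\frac{8b}\varepsilon\Big).$$

The elementary bound on this cost is $t\,\mathbb E|\mathcal R|/\varepsilon$. The theorem replaces the number of targets by the number that $\pi$ misses. We state the two parts of the proof separately because we will reuse them.

**Lemma 4.** *With $\mu,\pi,t,b$ as in Theorem 2, let $0<\theta\le1/2$. For any policy, the expected number of steps at which $p^*>\theta$ and the policy queries a most probable point is at most*

$$2t+16\,t\log(en)\log_2(1/\theta)+8b/\theta .$$

*Proof.* Such steps with $p^*>1/2$ number at most $2\,\mathbb E|\mathcal R|\le2(t+b)$ in expectation. For each $m\ge1$ with $2^{-m}>\theta$, mark those with $2^{-m-1}<p^*\le2^{-m}$. Each finds a target with probability above $2^{-m-1}$. By Theorem 1, their expected number is at most $16t\log(en)+4b\,2^m$. There are at most $\log_2(1/\theta)$ values of $m$, and $\sum_m2^m\le2/\theta-2$. Summing proves the claim. $\square$

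**Lemma 5.** *Let $\mu$ be monotone. For any state $\mathcal D$ and any search with query set $Q$,*

$$\Pr(Q\text{ contains a target unlabeled in }\mathcal D\mid\mathcal D)\le p^*(\mathcal D)\,\mathbb E\big[|Q|\mid\mathcal D\big].$$

*Proof.* Condition on $\mathcal D$ and run the search. Until it first finds such a target, everything it adds to $\mathcal D$ is a nontarget observation. By (1), each query up to that point finds such a target with conditional probability at most $p^*(\mathcal D)$. $\square$

*Proof of Theorem 2.* The cost bound is Lemma 4 with $\theta=\varepsilon/t$. For the probability bound, apply Lemma 5 at the final state of the one-step policy and take expectations. $\square$

## 6. Reducing the Cost of Myopia

Example 2 defeats the one-step policy because that policy ignores what a label reveals about other labels. We can account for this while still looking only one query ahead. Let $h$ be the binary entropy and put

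$$\Phi(\mathcal D)\triangleq\sum_jh\big(p_j(\mathcal D)\big).$$

An *information query* is one that maximizes the expected decrease of $\Phi$, as in Roy & McCallum (2001). Choosing it takes $O(n^2)$ evaluations of posterior marginals, the same order as two-step lookahead.

The *mixed search* has parameters $\theta$ and $r$. Whenever $p^*>\theta$, it queries a most probable point. Whenever $p^*\le\theta$, it makes an information query, unless it has already made $r$ of them or the pool is exhausted, in which case it stops.

**Theorem 3.** *Let $\mu$ be monotone. Suppose some search always makes at most $t$ queries, where $1\le t\le n$, and has loss at most $b$, where $b\ge1/n$. For every $0<\varepsilon\le1$ there is a search with loss at most $(1+\varepsilon)b$ and cost*

$$O\!\left(t\Big(\frac{\sqrt b\,\log n}{\varepsilon}+\frac{\log^2n}{\varepsilon^2}\Big)\right).$$

*Outside trivial cases, it is the mixed search with parameters depending only on $n,t,b,\varepsilon$.*

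In particular, its expected utility is at least that of the Bayesian optimal $t$-query policy minus $\varepsilon b$.

*Proof.* If $\varepsilon<1/n$, query everything. If $\varepsilon b\ge t$, query nothing, since $\mathbb E|\mathcal R|\le t+b$. Otherwise set

$$\ell\triangleq1+2\log n,\qquad\theta\triangleq\frac{\varepsilon\sqrt b}{2t\ell}\le\frac12,\qquad\kappa\triangleq4t(1+2\theta t),\qquad r\triangleq\Big\lceil\frac{4\kappa\ell^2}{\varepsilon^2}\Big\rceil.$$

The cost is at most $r$ plus the bound of Lemma 4. Since $\log(1/\theta)=O(\log n)$, this has the stated order. It remains to bound the loss.

*Progress in one query.* Fix a state with $p^*\le\theta$. In this paragraph all quantities are conditional on it, and sums run over unlabeled points. Let $\delta_i$ and $b_j$ refer to the competing search, and put

$$M\triangleq\sum_jp_j,\qquad f\triangleq\sum_j(p_j-b_j),\qquad c_{ij}\triangleq\operatorname{cov}(y_i,y_j)\ge0 .$$

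Then $0\le f\le M$, and Lemma 2 with $w=0$ gives $Z\triangleq\sum_{i,j}\delta_ic_{ij}\ge f/2$.

Querying $i$ lowers $\Phi$ in expectation by the sum of mutual informations $I_i\triangleq\sum_jI(y_i;y_j)$. Apply data processing to the event $\{y_i=y_j=1\}$, and use $d(a\|a')\ge(a-a')^2/(2a)$ for $a\ge a'$. With the convention $0/0=0$, this gives

$$I(y_i;y_j)\ge\frac{c_{ij}^2}{2(p_ip_j+c_{ij})}.$$

We have $\sum_i\delta_i\le t$ and $\sum_i\delta_ip_i\le\theta t$. By the Cauchy–Schwarz inequality,

$$t\max_iI_i\ge\sum_i\delta_iI_i\ge\frac{Z^2}{2(\theta tM+Z)}\ge\frac{f^2}{4M(1+2\theta t)}.$$

The last step uses that the preceding expression increases with $Z$, together with $Z\ge f/2$ and $f\le M$. An information query therefore lowers $\Phi$ by at least $f^2/(\kappa M)$ in expectation.

*Total progress.* Let $\mathcal D^k$ be the state in which the search would stop if $r$ were replaced by $k$. Put $x_k\triangleq\mathbb EM(\mathcal D^k)$ and $\phi_k\triangleq\mathbb E\Phi(\mathcal D^k)$. The sequence $x_k$ is nonincreasing, and $x_r$ is the loss. Suppose that $x_r>(1+\varepsilon)b$.

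No query increases $\Phi$ in expectation, and $\mathbb Ef(\mathcal D^k)\ge x_k-b$. By Cauchy–Schwarz again, for $k<r$,

$$\phi_k-\phi_{k+1}\ge\frac{(x_k-b)^2}{\kappa x_k}\ge\frac{\varepsilon^2x_k}{4\kappa}.$$

Concavity of $h$ gives $\phi_k\le n\,h(x_k/n)\le x_k\log(en/x_k)\le\ell x_k$. Hence

$$\phi_r\le\phi_0\exp\Big(-\frac{r\varepsilon^2}{4\kappa\ell}\Big)\le ne^{-\ell}<b .$$

But $h(p)\ge p$ for $p\le1/2$, so $\phi_r\ge x_r>b$. This is a contradiction. $\square$

## 7. Finding Every Target

For a policy $\pi$, let $T_\pi$ be the number of queries up to and including the last target, with $T_\pi=0$ if there is none. Let $T$ be this quantity for the one-step policy. A policy need not know when it has finished, so $T_\pi$ is not a stopping time, and Theorem 2 does not apply directly.

**Theorem 4.** *For every monotone prior and every policy $\pi$,*

$$\mathbb ET\le O(\log^2n)\,\mathbb ET_\pi .$$

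*Proof.* Let $q(\mathcal D)$ be the posterior probability that an unlabeled target remains. Along the one-step policy,

$$\mathbb ET=\mathbb E\sum_{s=0}^{n-1}q(\mathcal D_s).\tag{8}$$

Lemma 5, applied to $\pi$ stopped after $\lfloor x\rfloor$ queries, gives for all $x\ge0$

$$\Pr(\text{a target remains in }\mathcal D,\ T_\pi>x\mid\mathcal D)\ge q(\mathcal D)-x\,p^*(\mathcal D).\tag{9}$$

Call a step *busy* if $q>1/2$ and *idle* otherwise. We bound the contributions of the two kinds to (8).

*Busy steps.* Steps with $p^*>1/2$ number at most $2\,\mathbb E|\mathcal R|\le2\,\mathbb ET_\pi$ in expectation. Every other busy step has $1/(2n)<p^*\le1/2$, so $p^*$ lies in one of $\lceil\log_2n\rceil$ dyadic bands $(\theta/2,\theta]$.

Fix a band and condition on the state $\mathcal D$ at its first busy step, if there is one. Put $\tau\triangleq\mathbb E[T_\pi\mid\mathcal D]$. Integrating (9) over $0\le x\le1/(2\theta)$ gives $\theta\tau\ge1/8$. Let $K$ count the targets found from $\mathcal D$ onward at steps with $p^*\le\theta$.

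For $k=1,2,4,\dots$, put $a_k\triangleq k/(32\,\theta\log(en))$. On the event $K\ge k$, apply Theorem 1 to the posterior just after the $k$th of these targets. Mark steps with $p^*\le\theta$ until $k$ more targets have been found at marked steps. Take as the competing search $\pi$ stopped after $\lfloor a_k\rfloor$ queries. It misses at most $k$ of the marked targets, and none unless $T_\pi>a_k$. If $a_k<1$ it makes no queries, so $K'=K$ in Theorem 1 and the first term there can be dropped. In either case, averaging gives

$$k\Pr(K\ge2k)\le\frac k4\Pr(K\ge k)+2k\Pr(T_\pi>a_k).$$

Let $S\triangleq\sum_kk\Pr(K\ge k)$, the sum running over powers of two. Then $\mathbb EK\le S<\infty$. Summing the last display over $k$,

$$\frac{S-1}2\le\frac S4+128\,\theta\tau\log(en).$$

Since $\theta\tau\ge1/8$, we obtain $\mathbb EK=O(\theta\tau\log n)$.

Each step in the band finds a target with probability above $\theta/2$. So the band contains $O(\tau\log n)$ busy steps in conditional expectation. Averaging over $\mathcal D$ and summing over bands, busy steps contribute $O(\log^2n)\,\mathbb ET_\pi$ to (8).

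*Idle steps.* A nontarget observation cannot increase $q$. The idle steps thus split into *stretches*, each lasting until a target is found or the pool is exhausted. We treat each stretch by the histogram argument of Feige et al. (2004).

Condition on the state $\mathcal D$ that begins a stretch, and let $G$ be the event that a target remains. Let $A_m$ be the probability that $G$ holds and the next $m$ queries all find nontargets, and put $P_m\triangleq A_m-A_{m+1}$. The stretch contributes $\sum_mA_m$ to (8). Applying (9) after $m$ nontargets gives

$$\Pr(G,\ T_\pi>x\mid\mathcal D)\ge A_m-xP_m .$$

If $A_m>0$, then $P_m>0$, and the region under the graph of the left side contains the rectangle

$$\big[0,\ A_m/(2P_m)\big]\times\big(A_{m+1}/2,\ A_m/2\big].$$

These rectangles are disjoint and have areas $A_m/4$. Therefore $\sum_mA_m\le4\,\mathbb E[T_\pi\mathbf 1_G\mid\mathcal D]$.

Let $J$ count the stretches that begin with a target remaining. Idle steps contribute at most $4\,\mathbb E[T_\pi J]$ in total. Each stretch begins with a target remaining with conditional probability at most $1/2$, and a stretch that does not is the last. So $\Pr(J\ge m+1)\le\Pr(J\ge m)/2$ for $m\ge1$. Also $\Pr(J\ge1)\le\Pr(\mathcal R\ne\emptyset)\le\mathbb ET_\pi$. With $a\triangleq\lceil\log_2n\rceil$ and $T_\pi\le n$,

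$$\mathbb E[T_\pi J]\le a\,\mathbb ET_\pi+n\,\mathbb E(J-a)_+\le(a+2)\,\mathbb ET_\pi .$$

Adding the two contributions proves the theorem. $\square$

## 8. Conclusion

For monotone priors, the extra queries that the one-step policy needs to catch up with any other search are controlled by what that search leaves behind. At fixed confidence the factor is $O(b+\log^2n)$, and the term $b$ is necessary. For finding all targets, unlimited lookahead saves at most a factor $O(\log^2n)$. One-step information queries reduce the dependence on $b$ to a square root, at the price of slightly more misses. Example 1 shows that the guarantees for the one-step policy fail under positive association alone.

These results assume an exact posterior and allow more queries than the competitor uses. We have not shown that the logarithmic factors are needed, or that $\sqrt b$ is the best dependence available to an efficient policy.
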